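# OPTIMALLY WEIGHTED EXACT PENALTY FUNCTIONS FOR MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a weighted exact penalty theorem on possibly unbounded finite unions of polyhedra and apply it to feasible programs with linear complementarity constraints and polynomial objectives. For the class of objectives of degree at most $d$ that are bounded below on the relaxed polyhedron, the least power of the norm by which the min residual must be weighted is $d/2-1$ if $d\ge4$, and zero if $d\le3$. We also find the least power when the objective may decrease like a given integer power of the norm. Below any prescribed level, a finite penalty parameter preserves the local minimizers, the stationary points and the homotopy types of the sublevel sets.

**Key words.** Complementarity constraints, exact penalty function, polynomial optimization, sublevel sets

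**AMS subject classifications.** 90C30, 90C33, 90C23

**1. Introduction.** In a mathematical program with equilibrium constraints, some variables must solve a complementarity problem or variational inequality whose data depend on the others. Exact penalization replaces this requirement by a finite multiple of a residual in the objective; the theory is developed in [12]. We study the case of linear complementarity constraints:

$$\begin{array}{ll}\text{minimize}& f(x,y)\\ \text{subject to}&(x,y)\in W,\\ &0\le y\perp w\equiv q+Nx+My\ge0,\end{array}\tag{1}$$

where $W\subseteq\Re^{n+m}$ is a polyhedron. We assume throughout that (1) is feasible. Deleting the orthogonality condition leaves the polyhedron

$$V\equiv\{(x,y,w)\in W\times\Re^m:\ (y,w)\ge0,\ w=q+Nx+My\}.$$

Mangasarian and Pang [13] proved an exact penalty theorem for problems whose penalty functions all attain their minima in one finite set. They deduced that the residual $\sum_i\min(y_i,w_i)$ is exact for (1) if $W$ contains no lines and $f$ is concave and bounded below on $V$. Unlike the classical results, theirs allows an unbounded feasible region.

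For more general objectives the penalty itself has to change. If $W=\Re_+\times[0,1]$, $w\equiv1$ and $f=(1-xy)^2$, then (1) has optimal value $1$, whereas every penalized problem has infimum $0$. We therefore consider

$$\theta_{\alpha,k}(x,y,w)\equiv f(x,y)+\alpha\,\nu(x,y)^k\sum_{i=1}^m\min(y_i,w_i),\qquad \nu(x,y)\equiv(1+|x|^2+|y|^2)^{1/2},$$

where $|\cdot|$ is the Euclidean norm, and ask how small $k\ge0$ can be.

We answer this question for polynomials of every degree. For objectives of degree at most $d$ that satisfy $f\ge-C\nu^p$ on $V$, with $p\in\{0,\dots,d\}$, the least exponent valid for the whole class is

$$k^*(d,p)\equiv\begin{cases}p&\text{if }d\le3,\\ \max\{p,\ (d+p)/2-1\}&\text{if }d\ge4.\end{cases}\tag{2}$$

We also strengthen the meaning of exactness. The results of [13] concern global minimizers, while ours compare the two problems at all levels below an arbitrary given one. For concave $f$ bounded below on $V$, this stronger conclusion holds with the original penalty function of [13].

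**2. A General Weighted Exact Penalty Result.** Consider the program

$$\text{minimize }\psi(u)\quad\text{subject to }u\in Z\equiv S_1\cap S_2,\tag{3}$$

where $Z\ne\emptyset$ and $S_1\subseteq\Re^n$ is the union of finitely many polyhedra, called *pieces*. We assume that $\psi$ is continuous on $S_1$, and that $\beta:S_1\to\Re_+$ is affine on each piece and vanishes exactly on $Z$. Points of $S_1\setminus Z$ are called infeasible. A *weight* is a function $\omega:\Re^n\to[1,\infty)$ whose logarithm is Lipschitz continuous. Given a weight and $\alpha>0$, the penalty problem is

$$\text{minimize }\Theta_\alpha(u)\equiv\psi(u)+\alpha\,\omega(u)\beta(u)\quad\text{subject to }u\in S_1.\tag{4}$$

A point $u\in S$ is *stationary* for a function $h$ on $S$ if, for each $\varepsilon>0$, we have $h(v)\ge h(u)-\varepsilon|v-u|$ for all $v\in S$ near $u$. Local minimizers are stationary.

Let $c\in\Re$ and $X\equiv\{u\in S_1:\Theta_\alpha(u)\le c\}$. We call $\Theta_\alpha$ *exact up to level $c$* if the following two properties hold.

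(E1) A point of $X$ is a stationary point (respectively, a local minimizer) of (4) if and only if it lies in $Z$ and is a stationary point (respectively, a local minimizer) of (3).

(E2) There is a continuous map $H:X\times[0,1]\to X$ such that $H(u,0)=u$, $H(u,1)\in Z$, $H(u,s)\in Z$ whenever $u\in Z$, and $\Theta_\alpha(H(u,s))$ is nonincreasing in $s$.

By (E2), for every $c'\le c$ the inclusion

$$\{u\in Z:\psi(u)\le c'\}\ \subseteq\ \{u\in S_1:\Theta_\alpha(u)\le c'\}$$

is a homotopy equivalence, with homotopy inverse $H(\cdot,1)$. The same holds with strict inequalities. If $c>\inf_Z\psi$, then (E2) shows that (3) and (4) have the same infimum, and (E1) then shows that they have the same, possibly empty, set of global minimizers.

THEOREM 2.1. *Suppose that one of the following conditions holds.*

*(A) There are a weight $\eta\le\omega$ and a constant $L\ge0$ such that*
$$\psi+L\omega\beta\ge-L\eta\quad\text{on }S_1$$
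*and, for every piece $P$ and every $z\in P$, the function*
$$u\mapsto\psi(u)-L\,\frac{\omega(z)^2}{\eta(z)}\,|u|^2$$
*is concave on $\{u\in P:|u-z|\le1\}$.*

*(B) The weight is $\omega\equiv1$, the function $\psi$ agrees on each piece with a polynomial of degree at most three, and $\psi+L\beta$ is bounded below on $S_1$ for some $L\ge0$.*

*Then for every $c\in\Re$ there is $\bar\alpha>0$ such that $\Theta_\alpha$ is exact up to level $c$ for all $\alpha\ge\bar\alpha$.*

Condition (A) asks the weight to dominate the depth $\eta$ of the objective, and also the geometric mean of its depth and its upward curvature. This mean arises for the same reason as in Glaeser's inequality $|g'|^2\le2g\sup|g''|$ for nonnegative functions on $\Re$ [4]. If $\psi$ is bounded below on $Z$, then by (E2) the lower bounds in (B), and in (A) with $\eta\equiv1$, are necessary for the conclusion.

To prepare the proof we subdivide $S_1$. Homogenize the hyperplanes defining the pieces, using an extra coordinate $u_0$, and add all coordinate hyperplanes of $\Re^{n+1}$. The cells of this arrangement form a fan of pointed cones, and every such fan has a finite simplicial refinement [3]. Intersect the refinement with $\{u_0=1\}$, and keep the nonempty sections that lie in a piece. We call these sets *simplices*. Faces of simplices are simplices, two simplices that meet do so in a common face, and the relative interiors of the simplices partition $S_1$. The *carrier* of $u$ is the simplex containing $u$ in its relative interior.

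Each point of a simplex $\sigma$ has a unique representation

$$u=\sum_a\lambda_a a+\sum_b\mu_b b,\qquad \lambda,\mu\ge0,\quad\sum_a\lambda_a=1,$$

where $a$ runs over the vertices and $b$ over the unit extreme directions of $\sigma$. The slope of $\beta$ along each $b$ is nonnegative. We call $b$, and its coordinate $\mu_b$, *flat* in $\sigma$ if this slope is zero. Flatness is unchanged on passing to a face having the direction $b$. Hence the sum $\rho(u)$ of the flat coordinates is well defined and continuous on $S_1$.

The first lemma is a quantitative form, for unbounded simplices, of the usual retraction onto a full subcomplex in piecewise linear topology [15]. Let $\delta$ be the least positive value of $\beta$ at a vertex, or $1$ if there is no such value.

LEMMA 2.2. *There are $\kappa>0$ and a continuous map $R:\{u\in S_1:\beta(u)<\delta\}\to Z$, equal to the identity on $Z$, with the following property. If $u\in\sigma$ and $0<\beta(u)<\delta$, then $e(u)\equiv(u-R(u))/\beta(u)$ satisfies $|e(u)|\le\kappa$. Moreover, for $0\le t\le\delta$ the point $R(u)+te(u)$ lies in $\sigma$, has the same flat coordinates as $u$, and has $\beta$-value $t$.*

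*Proof.* Let $u\in\sigma$ with $\beta(u)<\delta$. Then $\lambda^+\equiv\sum_{\beta(a)>0}\lambda_a\le\beta(u)/\delta<1$. Put

$$a_0\equiv\frac1{1-\lambda^+}\sum_{\beta(a)=0}\lambda_a a,\qquad R(u)\equiv a_0+\sum_{b\text{ flat}}\mu_b b.$$

These formulas agree on common faces and define a continuous map into $Z$. We have

$$u-R(u)=\sum_{\beta(a)>0}\lambda_a(a-a_0)+\sum_{b\text{ not flat}}\mu_b b.$$

Each coefficient on the right is at most a constant times $\beta(u)$, and $a_0$ is bounded. Thus $|u-R(u)|\le\kappa\beta(u)$ for some $\kappa>0$. With $s=t/\beta(u)$,

$$R(u)+te(u)=(1-s\lambda^+)a_0+s\sum_{\beta(a)>0}\lambda_a a+s\sum_{b\text{ not flat}}\mu_b b+\sum_{b\text{ flat}}\mu_b b.$$

Since $s\lambda^+\le t/\delta\le1$, the remaining assertions follow. □

For $0<\beta(u)<\delta$ define $F_u(t)\equiv\Theta_\alpha(R(u)+te(u))$ on $[0,\delta]$. We call an infeasible point $u$ *steep* if $\beta(u)<\delta$ and $F_u(t)-\varepsilon t$ is nondecreasing on $[0,\beta(u)]$ for some $\varepsilon>0$. A steep point is not stationary for (4).

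LEMMA 2.3. *(a) Let $z\in Z$, and suppose that all infeasible points near $z$ are steep. Then $z$ is a stationary point (respectively, a local minimizer) of (4) if and only if it is one of (3).*

*(b) If $c_1>c$ and every infeasible point $u$ with $\Theta_\alpha(u)<c_1$ is steep, then $\Theta_\alpha$ is exact up to level $c$.*

*Proof.* One implication in (a) holds because $\Theta_\alpha=\psi$ on $Z$. For the other, every $u\in S_1$ near $z$ lies in a simplex containing $z$. Hence, for a constant $C$,

$$\Theta_\alpha(u)\ge\psi(R(u)),\qquad |R(u)-z|\le|u-z|+\kappa\beta(u)\le C|u-z|.$$

These inequalities transfer both properties from (3) to (4).

In (b), property (E1) follows from (a), the continuity of $\Theta_\alpha$, and the nonstationarity of steep points. Property (E2) holds with $H(u,s)=(1-s)u+sR(u)$. □

*Proof of Theorem 2.1 under (A).* Let $\ell\ge1$ be a Lipschitz constant of $\log\omega$ and $\log\eta$. Put $\delta_1\equiv\min\{\delta,1/(2\kappa\ell)\}$ and $c_1\equiv|c|+1$. Let $\alpha$ be so large that

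$$\frac{(\alpha-L)\delta_1}{4}>c_1+L,\qquad \frac{\alpha\delta_1}4-2L(1+\delta_1)-L\kappa^2\delta_1^2>c_1.\tag{5}$$

By Lemma 2.3(b), it suffices to show that an infeasible point $u$ with $\Theta_\alpha(u)<c_1$ is steep.

The lower bound in (A) gives $(\alpha-L)\omega(u)\beta(u)\le(c_1+L)\eta(u)$. Therefore

$$t_0\equiv\beta(u)<\frac{\delta_1}4\,\frac{\eta(u)}{\omega(u)}\le\frac{\delta_1}4.\tag{6}$$

Write $z=R(u)$, $e=e(u)$, $\omega_0=\omega(z)$ and $\eta_0=\eta(z)$. For $0\le t\le\delta_1$ we have $|te|\le1/(2\ell)$. So each weight at $z+te$ is within a factor $2$ of its value at $z$, and for almost all such $t$,

$$\frac{d}{dt}\big(t\,\omega(z+te)\big)\ge(1-\kappa\ell t)\,\omega(z+te)\ge\frac{\omega_0}4.\tag{7}$$

In particular, (6) implies $t_0<t_1\equiv\delta_1\eta_0/\omega_0\le\delta_1$.

By (A), the function

$$G(t)\equiv\psi(z+te)-L\kappa^2\frac{\omega_0^2}{\eta_0}t^2+\frac{\alpha\omega_0}4t$$

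is concave on $[0,t_1]$. By (7), $F_u-G$ is nondecreasing there, and it vanishes at $0$. The lower bound in (A) gives $\psi(z+t_1e)\ge-2L\eta_0-2L\omega_0t_1$. Using (5) and $\eta_0\ge1$, we obtain

$$G(t_1)\ge\eta_0\Big(\frac{\alpha\delta_1}4-2L(1+\delta_1)-L\kappa^2\delta_1^2\Big)>c_1>F_u(t_0)\ge G(t_0).$$

By concavity, every chord of $G$ over a subinterval of $[0,t_0]$ has slope at least $(G(t_1)-G(t_0))/(t_1-t_0)>0$. The same is then true of $F_u$, so $u$ is steep. □

Under (B) the curvature can be unbounded although the weight is constant, and another argument is needed. The analysis of a limiting direction in the next lemma goes back to the proof that a cubic polynomial bounded below on a polyhedron attains its minimum [1, 10]. We use Hoffman's bound [5] in this form: if an affine function $h\ge0$ on a polyhedron $P$ vanishes somewhere on $P$, then the distance from $z\in P$ to $P\cap\{h=0\}$ is at most a constant times $h(z)$.

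LEMMA 2.4. *Let $Q$ be a nonempty polytope and $\Pi=Q\times\Re^l_+$. Write $z=(\xi,\mu)$ and $\rho(z)=\sum_i\mu_i$. Let $g$ be a polynomial of degree at most three that is bounded below on $\Pi$.*

*(a) Suppose that $z^j\in\Pi$, $\sup_jg(z^j)<\infty$, $\rho_j\equiv\rho(z^j)\to\infty$ and $z^j/\rho_j\to\zeta$. Then, for all large $j$, we have $g'(z)\zeta\ge0$ whenever $z\in\Pi$ and $|z-z^j|\le1$.*

*(b) Call $z\in\Pi$ balanced if $\mu_i\,\partial g(z)/\partial\mu_i=0$ for all $i$. For each $c\in\Re$, the continuous function*
$$\Gamma(z)\equiv\min_{\xi'\in Q}\,g'(z)(\xi'-\xi,0)$$
*is bounded below on the set of balanced points with $g(z)\le c$.*

*Proof.* (a) The third derivative $g'''$ is constant. Since $g$ is bounded below, $g'''[v,v,v]\ge0$ for $v\in\{0\}\times\Re^l_+$. With $a^j=(\xi^j,0)$ and $v^j=(0,\mu^j)$,

$$g(z^j)=g(a^j)+g'(a^j)v^j+\tfrac12g''(a^j)[v^j,v^j]+\tfrac16g'''[v^j,v^j,v^j].\tag{8}$$

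Dividing by $\rho_j^3$ and passing to the limit gives $g'''[\zeta,\zeta,\zeta]=0$. Put $g_1(z)\equiv g'(z)\zeta$ and $g_2(z)\equiv g''(z)[\zeta,\zeta]$. Then $g_2$ is affine, with linear part $g'''[\zeta,\zeta,\cdot]$, and

$$g(z+s\zeta)=g(z)+sg_1(z)+\tfrac12s^2g_2(z).\tag{9}$$

It follows that $g_2\ge0$ on $\Pi$, and that $g_1\ge0$ on $\Pi^\circ\equiv\Pi\cap\{g_2=0\}$. Dropping the last term of (8) and dividing by $\rho_j^2$ shows that $g_2\le0$ at every cluster point of $\{a^j\}$. Hence $\Pi^\circ\neq\emptyset$.

Now let $z\in\Pi$ satisfy $|z-z^j|\le1$ and $g_2(z)>0$, and let $z^\circ$ be its projection on $\Pi^\circ$. By Hoffman's bound, $E\equiv(z-z^\circ)/g_2(z)$ is bounded independently of $z$ and $j$. Also $g'''[\zeta,\zeta,E]=1$. The following limits are uniform over all such $z$. Since $g_2(z)/\rho_j\to g'''[\zeta,\zeta,\zeta]=0$, we have $v/\rho_j\to\zeta$ uniformly for $v\in[z^\circ,z]$. Consequently

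$$g_1'(v)E=g''(0)[\zeta,E]+g'''[v,\zeta,E]=\rho_j(1+o(1)).$$

For large $j$ this gives $g_1(z)>g_1(z^\circ)\ge0$. We have proved (a), with strict inequality wherever $g_2(z)>0$.

(b) Suppose the assertion is false. For each $j$, the balanced points with $g\le c$ and $\Gamma\le-j$ form a nonempty closed set. Let $z^j$ minimize $\rho$ on it. Then $\rho_j\to\infty$, and along a subsequence $z^j/\rho_j\to\zeta$. Take $j$ large in this subsequence.

Every nonzero coordinate of $\zeta$ corresponds to a positive coordinate of $\mu^j$. Thus $z^j-s\zeta\in\Pi$ for small $s>0$, and $g_1(z^j)=0$. The strict form of (a) forces $g_2(z^j)=0$. So $z^j$ is a local minimizer on $\Pi$ of both $g_1$ and $g_2$, and $g(z^j-s\zeta)=g(z^j)$ by (9). For every vector $h$,

$$g'(z^j-s\zeta)h=g'(z^j)h-s\,g_1'(z^j)h+\tfrac12s^2g'''[\zeta,\zeta,h].\tag{10}$$

If $h$ is the unit vector of a positive coordinate of $\mu^j$, then $\pm h$ are feasible directions at $z^j$, and all three terms on the right vanish. Hence $z^j-s\zeta$ is balanced.

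Next let $h=(\xi'-\xi^j,0)$ attain $\Gamma(z^j)$. Local minimality gives $g_1'(z^j)h\ge0$. Since $g_2\ge0$ on $\Pi$, it is nondecreasing in $\mu$. Therefore $g_2(\xi^j,0)=0$ and $g'''[\zeta,\zeta,h]=g_2(\xi',0)$.

We claim that this last number is zero. Otherwise, let $\xi^\circ$ be the projection of $\xi'$ on $\{\xi\in Q:g_2(\xi,0)=0\}$. The vector $E\equiv(\xi'-\xi^\circ,0)/g_2(\xi',0)$ is bounded independently of $j$ and satisfies $g'''[\zeta,\zeta,E]=1$. Thus $g'(z^j)E=\rho_j^2(\frac12+o(1))>0$, contrary to the minimality of $\xi'$.

Now (10) yields $\Gamma(z^j-s\zeta)\le\Gamma(z^j)\le-j$. Since $\rho(z^j-s\zeta)=\rho_j-s$, this contradicts the choice of $z^j$. □

*Proof of Theorem 2.1 under (B).* Replacing $\psi$ by $\psi+L\beta$ only shifts $\alpha$, so we may assume that $\psi$ is bounded below. For large $\alpha$ we then have $\beta<\delta/2$ on $X$, and

$$X\subseteq Y\equiv\{u\in S_1:\beta(u)\le\delta,\ \psi(u)\le c\}.$$

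Let $\psi_\sigma$ be a polynomial of degree at most three that agrees with $\psi$ on the simplex $\sigma$. Separating the flat coordinates identifies $\sigma_\delta\equiv\sigma\cap\{\beta\le\delta\}$ affinely with the product of a polytope and an orthant. Lemma 2.4 therefore applies to $\psi_\sigma$ on each nonempty $\sigma_\delta$. We write $\Gamma_\sigma$ for the function in part (b).

*Step 1: descent directions at distant points.* There is $r>0$ with the following property. For each $u$ in the closed set $Y_r\equiv Y\cap\{\rho\ge r\}$, there are an open ball $B_u$ centered at $u$, meeting only simplices that contain $u$, and a convex combination $\zeta_u$ of the flat directions of the carrier of $u$, such that

$$\psi_\sigma'(v)\zeta_u\ge0\quad\text{for all }\sigma\ni u\text{ and all }v\in B_u\cap\sigma_\delta.\tag{11}$$

Otherwise there is a sequence of exceptions $u^j\in Y$ with $\rho(u^j)\to\infty$. We may assume that the $u^j$ have a common carrier $\tau$ and that their flat coordinates, divided by $\rho(u^j)$, converge. Apply Lemma 2.4(a) to each of the finitely many $\sigma\supseteq\tau$. The limiting direction is the same for all of them, so $u^j$ is not an exception for large $j$.

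*Step 2: a flow.* Take a smooth, locally finite partition of unity subordinate to the cover of $\Re^n$ by the balls $B_u$ and the set $\Re^n\setminus Y_r$. Let $\chi_i$ be the members assigned to balls $B_{u_i}$, and put $D\equiv-\sum_i\chi_i\zeta_{u_i}$. This vector field is smooth and bounded, so it has a global flow $\Phi_t$.

If $v\in S_1$ and $\chi_i(v)>0$, then the carrier of $u_i$ is a face of the carrier of $v$. Thus $-D(v)$ is a nonnegative combination of flat directions of the carrier of $v$, and the coefficients sum to $1$ if $v\in Y_r$. In particular, $D$ is tangent to the relative interior of each simplex. By uniqueness of solutions, the times that a trajectory spends in such a relative interior form an open set. The union of these disjoint sets of times is also closed, because $S_1$ is closed. Hence a trajectory starting in $S_1$ keeps its carrier for all time.

Along such a trajectory $\beta$ is constant, and $\rho$ is nonincreasing, with derivative $-1$ on $Y_r$. If $\beta\le\delta$, then $\psi$ is nonincreasing by (11). So $Y$ is forward invariant, and $\rho(\Phi_{\rho(u)}(u))\le r$ for all $u\in Y$. Indeed, otherwise $\rho$ would decrease at unit rate throughout the time interval $[0,\rho(u)]$ and end at $0$.

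*Step 3: property (E2).* The set $\{u\in S_1:\beta(u)\le\delta,\ \rho(u)\le r\}$ is compact. Let $K_1$ bound the gradients of all $\psi_\sigma$ on it. If $0<\beta(u)<\delta$ and $\rho(u)\le r$, Lemma 2.2 gives $F_u'\ge\alpha-\kappa K_1$. Thus $u$ is steep when $\alpha>\kappa K_1$. We obtain $H$ by first following $\Phi_{s\rho(u)}(u)$ for $0\le s\le1$, and then the segment from the endpoint to its image under $R$.

*Step 4: property (E1).* By Lemma 2.4(b), there is $K\ge0$ such that $\Gamma_\sigma\ge-K$ at all balanced points of $Y\cap\sigma$, for every $\sigma$. Let $\alpha>2(K+1)/\delta$, and let $z\in X$ be stationary for (3) or (4).

In any simplex $\sigma\ni z$, a positive flat coordinate can be varied in both directions without changing $\beta$. So $z$ is balanced in $\sigma_\delta$. Hence there is a ball $U$ about $z$ such that $\beta<\delta/2$ and $\Gamma_\sigma>-K-1$ on $U\cap\sigma$, for every $\sigma$.

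Suppose that $u\in\sigma$, $0<\beta(u)<\delta$, $t\in[0,\delta]$ and $v=R(u)+te(u)\in U$. The point $v+(\delta-t)e(u)$ lies in $\sigma_\delta$ and has the same flat coordinates as $v$. Therefore $(\delta-t)\psi_\sigma'(v)e(u)\ge\Gamma_\sigma(v)$, and

$$F_u'(t)\ge\alpha-2(K+1)/\delta>0.$$

If $z$ were infeasible, the choice $u=z$, $t=\beta(z)$ would contradict stationarity. So $z\in Z$. For infeasible $u$ near $z$, the segment $[R(u),u]$ lies in $U$, and thus $u$ is steep. Lemma 2.3(a) now gives (E1). □

Theorem 2.1 also allows the finite set in [13, Theorem 2.1] to be replaced by a finite union of polyhedra.

COROLLARY 2.5. *Let $S_1,S_2\subseteq\Re^n$ be arbitrary sets with $Z\neq\emptyset$. Let $\psi$ be real valued, and let $\beta:S_1\to\Re_+$ vanish exactly on $Z$. Suppose that $S_0\subseteq S_1$ is a finite union of polyhedra, on each of which $\psi$ is continuous and $\beta$ is affine, and that (A) or (B) holds with $S_0$ in place of $S_1$. If $S_0$ contains a global minimizer of (4) for every large $\alpha$, then (3) and (4) have the same nonempty set of global minimizers for every large $\alpha$.*

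*Proof.* Let $u^\alpha\in S_0$ solve (4) for $\alpha\ge\alpha_0$, and let $\bar u\in Z$. Then

$$\Theta_{\alpha_0}(u^{\alpha_0})+(\alpha-\alpha_0)\beta(u^\alpha)\le\psi(\bar u),$$

so $\beta(u^\alpha)\to0$. Since $\beta$ attains its infimum on $S_0$, the set $S_0$ meets $Z$. Theorem 2.1, applied on $S_0$ with $c=\psi(\bar u)$, gives $u^{\alpha_1}\in Z$ for some $\alpha_1$. For $\alpha>\alpha_1$ we then have $\Theta_\alpha\ge\psi(u^{\alpha_1})$ on $S_1$, strictly off $Z$. The conclusion follows. □

When $S_0$ is finite and $\omega\equiv1$, the structural assumptions on $S_0$ hold automatically.

**3. Exact Penalty Results for Linear Complementarity Constraints.** We apply Section 2 with $S_1=V$, $\psi=f$, $\beta=\sum_i\min(y_i,w_i)$ and $\omega=\nu^k$. The pieces are obtained by imposing either $y_i\le w_i$ or $y_i\ge w_i$ for each $i$. We begin with the objectives treated in [13, Proposition 3.1].

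PROPOSITION 3.1. *Let (1) be feasible. There is $\delta>0$, depending only on $V$, with the following property. For every concave $f:\Re^{n+m}\to\Re$ bounded below on $V$ and every $\alpha>0$, the function $\theta_{\alpha,0}$ is exact up to every level*

$$c<\inf_Vf+\alpha\delta.$$

*Proof.* Take $\delta$ as in Lemma 2.2, and put $c_1=\inf_Vf+\alpha\delta$. If $u$ is infeasible and $\theta_{\alpha,0}(u)<c_1$, then $\beta(u)<\delta$. The function $F_u$ is concave on $[0,\delta]$, and $F_u(\delta)\ge c_1>F_u(\beta(u))$. Hence $u$ is steep, and Lemma 2.3(b) applies. □

The restriction on the level cannot be removed. Let $W=\{0\}\times[0,1]$, $w=1-y$ and $f=0$. Subdividing $V$ at its midpoint gives $\delta=1/2$. At level $\alpha/2$ the sublevel set of $\theta_{\alpha,0}$ is a segment, whereas the feasible set has two points.

We turn to polynomials. Call $(d,p)$ *admissible* if $d$ is a positive integer and either $p\in\{0,\dots,d\}$, or $d\ge4$ and $p$ is a real number in $[0,d-2]$. Let $\mathcal P(d,p)$ be the class of feasible problems (1), of any dimensions, in which $f$ is a polynomial of degree at most $d$ and $f\ge-C\nu^p$ on $V$ for some $C\ge0$. The choice $p=0$ means that $f$ is bounded below on $V$. The choice $p=d$ imposes no restriction.

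THEOREM 3.2. *Let $(d,p)$ be admissible, and let $k^*=k^*(d,p)$ be given by (2).*

*(a) For every problem in $\mathcal P(d,p)$ and every $c\in\Re$, the function $\theta_{\alpha,k^*}$ is exact up to level $c$ for all large $\alpha$. In particular, for all large $\alpha$ it has the same infimum and the same global minimizers as (1).*

*(b) If $0\le k<k^*$, then some problem in $\mathcal P(d,p)$ attains a minimum value $f_{\min}$ and satisfies $\inf_V\theta_{\alpha,k}<f_{\min}$ for every $\alpha>0$.*

*Proof.* (a) If $(d,p)=(3,0)$, condition (B) holds. In every other case, $k^*\ge p$ and $2k^*-p\ge\max\{d-2,0\}$. On the unit ball about $(x,y)$, the Hessian of $f$ is then bounded by a constant times $\nu(x,y)^{2k^*-p}$. So (A) holds with $\eta=\nu^p$ and $\omega=\nu^{k^*}$.

(b) Suppose first that $k^*=p$ and $p$ is an integer, necessarily positive. Take $W=\Re_+\times\{1\}$, $w=x$ and $f=-x^p$. The only feasible point has $x=0$, while $\theta_{\alpha,k}\to-\infty$ as $x\to\infty$.

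In the remaining cases $d\ge4$, $p\le d-2$ and $k^*=(d+p)/2-1$. Choose a rational $k'>k$ with $d/2-1\le k'\le k^*$, and put $p'\equiv2k'-d+2\in[0,p]$. Since $1\le k'\le d-2$, there are integers $i,j,J$ such that

$$k'=j+1+i/J,\qquad0\le i<J,\qquad0\le j\le d-3.$$

Use the variables $x=(x_0,\dots,x_J)$ and $y\in\Re$, with

$$W=\{(x,y):x\ge0,\ x_J\ge1,\ 0\le y\le1\},\qquad w\equiv1.$$

The residual equals $y$. To produce the fractional power $x_J^{k'}$ we use the quartic

$$h(x)\equiv(x_0^2-x_J)^2+\sum_{l=1}^{J-1}(x_l^2-x_{l-1}x_{l+1})^2.$$

Write $t=x_J\ge1$ and $x_l=t^{(1+l/J)/2}\xi_l$, so that $\xi_J=1$. Comparing terms gives $h(x)\ge t^2h(\xi)$. As a polynomial in $\xi_0,\dots,\xi_{J-1}$, the function $h(\xi)$ has a positive definite quartic part: this part is a sum of squares whose vanishing forces $\xi_0=0$, then $\xi_1=0$, and so on. Hence there are $K,C>0$ with $Kh(\xi)\ge\xi_i^4-C$. Define

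$$f(x,y)\equiv x_J^{d-2}y^2-2x_J^{\,j}x_i^2\,y+Kx_J^{d-4}h(x).$$

This polynomial has degree $d$. Since $x_J^{\,j}x_i^2=t^{k'}\xi_i^2$, minimizing the first two terms over $y\in\Re$ gives

$$f\ge-t^{p'}\xi_i^4+Kt^{d-2}h(\xi)\ge t^{p'}\big(Kh(\xi)-\xi_i^4\big)\ge-C\nu^p.$$

Thus the problem belongs to $\mathcal P(d,p)$. Its feasible points have $y=0$, so $f_{\min}=0$, attained at $x=(1,\dots,1)$.

Finally, follow the curve $\xi=(1,\dots,1)$, $y=t^{k'-d+2}\in(0,1]$, as $t\to\infty$. On it $f=-t^{p'}$ and $\nu=O(t)$. For each fixed $\alpha$,

$$\theta_{\alpha,k}=-t^{p'}+O(t^{k+k'-d+2})=-t^{p'}\big(1+O(t^{k-k'})\big),$$

which is negative for large $t$. □

In part (a), one penalty parameter serves for *all* local minimizers of (1). Each of them is a critical point of $f$ on the affine hull of its carrier, and a polynomial has finitely many critical values. It therefore suffices to take $c$ above all these values.

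Agreement of global minimizers does not imply exactness up to a higher level. Let

$$f=(x_1-x_2y)^2+3x_1(1-x_1),\qquad W=[0,1]\times\Re_+\times[0,1],\qquad w\equiv1.$$

For every $\alpha>0$, both (1) and $\theta_{\alpha,0}$ are minimized exactly where $x_1=y=0$. The feasible sublevel set at level $1/2$ is convex. That of $\theta_{\alpha,0}$ is disconnected, because $\theta_{\alpha,0}\ge3/4$ when $x_1=1/2$, while $\theta_{\alpha,0}=\alpha/x_2$ when $x_1=1$ and $y=1/x_2$. By Theorem 3.2, the weight $\nu$ removes this defect for large $\alpha$.

The smoothing device of [13, Proposition 3.2] can be combined with our results. Let $T\equiv\{(r,s)\in\Re^{2m}_+:r_i+s_i=1\text{ for all }i\}$ and

$$\phi_{\alpha,k}(x,y,w,r,s)\equiv f(x,y)+\alpha\,\nu(x,y)^k\sum_{i=1}^m(r_iy_i+s_iw_i).$$

This function is as smooth as $f$.

PROPOSITION 3.3. *Let $f$ be continuous, and suppose that $\theta_{\alpha,k}$ is exact up to a level $c$ greater than the infimum of (1). Then $\phi_{\alpha,k}$ has that same infimum on $V\times T$, and its global minimizers project onto those of (1). Moreover, for each $c'\le c$, the subset $\{\phi_{\alpha,k}<c'\}$ of $V\times T$ is homotopy equivalent to the set of feasible points with $f<c'$.*

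*Proof.* The first assertions follow from $\min_T\phi_{\alpha,k}=\theta_{\alpha,k}$. On $\{\theta_{\alpha,k}<c'\}$ put $\varepsilon\equiv(c'-\theta_{\alpha,k})/(2\alpha m\nu^k)$. Let $r_i$ be the projection of $\frac12+(w_i-y_i)/(2\varepsilon)$ on $[0,1]$, and let $s_i=1-r_i$. Then $r_iy_i+s_iw_i\le\min(y_i,w_i)+\varepsilon$. This defines a continuous section of the projection

$$\{\phi_{\alpha,k}<c'\}\to\{\theta_{\alpha,k}<c'\}.$$

The fibers are convex, so the straight-line homotopy to the section shows that the projection is a homotopy equivalence. Now apply (E2). □

We close by comparing these results with earlier work. The penalty theorems for (1) in [12, Subsection 2.4.1] assume compactness, and [13] replaces this by concavity and boundedness below. Further results for concave and difference-of-convex programs appear in [11]. For linear objectives, the stationary points of (1) and of its penalty formulations are related in [7]. Exactness on finite unions of polyhedra is studied in [14, Section 7] for linear and for Lipschitz objectives.

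On general unbounded sets, Jiao, Pham and Tuyen [8] characterize exactness for global minimizers by global calmness. They verify it under a constraint qualification together with a condition at infinity, and they derive penalties for semialgebraic data from Łojasiewicz inequalities. Powers of the norm have served as weights in such inequalities since Hörmander [6]. For (1) with $p=0$, the usual combination of an error bound and a local Lipschitz constant leads to the exponent $d-1$. Theorem 3.2 more than halves this exponent for $d\ge2$, needs no constraint qualification, and shows that no further reduction is possible.

Property (E1), together with the agreement of optimal values and global minimizers, is the complete exactness of Dolgopolik and Fominyh [2, Theorem 2]. They obtain it when the objective is Lipschitz continuous around the nearly feasible part of a sublevel set. That assumption fails already for $f=xy$, $W=\Re_+\times[0,1]$ and $w\equiv1$. The topology of the sublevel sets of the complementarity constrained problem itself is the subject of [9]. Under the hypotheses of Proposition 3.1 or Theorem 3.2(a), property (E2) shows that a linearly constrained problem reproduces their homotopy types up to any prescribed level.
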